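# Near-Optimal Prioritization with Lipschitz Scenario Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner ranks activities before learning their profits, their resource requirements, or the budget, and later funds an initial segment of the ranking. Suppose that the cost in each scenario is a 1-Lipschitz function, in the Euclidean norm, of a sum of vectors attached to the funded activities, and that each activity has a size bounding the norms of its vectors. Given the wait-and-see portfolios, we compute a list that is optimal up to ε times the expected size of the activities on which an optimal list departs from those portfolios. The algorithm is deterministic and runs in polynomial time for fixed ε, with a very large exponent. The number of scenarios, the dimension, and the sizes are unrestricted. The result covers the prioritized multidimensional knapsack model with hard budgets and all data random, provided that the number of resources and the ratio between consumption coefficients within a constraint are bounded. When regret grows at least linearly with the distance from the wait-and-see portfolio, at a fixed rate, we obtain a polynomial-time approximation scheme for the cost of prioritization itself. Hardness results show that several of these restrictions cannot be removed.

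*Keywords:* priority lists; stochastic programming; value of perfect information; approximation schemes

## 1. Introduction

A priority list commits a planner to a nested family of portfolios. Whatever scenario occurs, the funded activities form an initial segment of one ranking. Koç and Morton (2015) formulate the choice of this ranking as a two-stage stochastic integer program. They judge a list against the *wait-and-see* solution, which selects the best portfolio separately in each scenario, and they call the gap left by an optimal list the *cost of prioritization*. Their integer programs become difficult at moderate sizes, which raises the question of how closely an efficient algorithm can approach this cost.

An approximation of expected profit does not answer that question. Consider activities A, B, and C, which consume 2, 2, and 3 units of a resource and earn 3, 3, and 4. The budget is 3 or 4 with equal probability. The wait-and-see portfolios are {C} and {A, B}. The list (A, B, C) loses 1/2 against them in expectation, and the list (C, A, B) loses twice as much. Now add 1,000 activities that each consume 2 and earn 10, raise both budgets by 2,000, and put the new activities at the top of both lists. The losses are unchanged, yet both lists are within 0.01% of the optimal profit. An informative error bound should ignore activities on which there is no disagreement.

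We prove such a bound. For the multidimensional knapsack model of Koç and Morton, our list $X$ satisfies
$$
\text{expected profit of }X\ \ge\ \text{optimal expected profit}-\varepsilon\,\mathbb E\big[\bar a_\omega\,|S^*_\omega\triangle W_\omega|\big].
$$
Here $W_\omega$ is a given wait-and-see portfolio in scenario $\omega$, $S^*_\omega$ is the portfolio funded by an optimal list, and $\bar a_\omega$ is the largest absolute profit of one activity. Profits, consumption coefficients, and budgets may all vary over arbitrarily many scenarios, and no budget is ever exceeded. We assume a fixed number of resources and a fixed bound on the ratio of the coefficients within each constraint. The bound follows from a general theorem that also permits nonconvex costs, risk terms of any dimension, and activities of very different sizes.

Much of the theory of nested solutions concerns competitive ratios. Examples include Mettu and Plaxton (2003) for medians and Bienkowski et al. (2026) for submodular maximization. Yu and Shen (2021) study prioritization in multistage facility location. With one resource and deterministic consumption, prioritization is closely related to the incremental knapsack problem. Aouad and Segev (2023) give a polynomial-time approximation scheme (PTAS) for that problem, and Faenza et al. (2023) give a quasi-polynomial scheme when profits depend on the period. The errors of these schemes are proportional to total profit.

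Guarantees on the scale of the disagreement appear in the ranking literature. Kenyon-Mathieu and Schudy (2007) obtain a PTAS for feedback arc set in tournaments, and Karpinski and Schudy (2009) treat dense ranking constraints of bounded arity. If the knapsack model has no resources and all profits are ±1, it becomes chain editing, or equivalently feedback arc set in bipartite tournaments. That special case is NP-hard (Drange et al. 2015), and the best published factor that we know for it is 4 (van Zuylen 2011). All these objectives are sums of terms involving a bounded number of objects. A budget couples every funded activity, so that promoting one activity can change the best stopping point in every scenario that it passes. We know of no earlier guarantee of the above form in the presence of budgets.

Our proof has two parts. First, we split the change from one list to another into changes that each occur at a single scale and that together retain nearly all of the improvement. Second, we optimize over single-scale changes with a dynamic program that remembers a constant-size random sample of its own decisions. Each decision is made before the program learns whether it will be remembered, which prevents the optimization from exploiting sampling error.

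Several ingredients are borrowed. We use shifting (Hochbaum and Maass 1985), shifted hierarchical partitions (Arora 1998), and classification by bottleneck, as in unsplittable flow on a path (Bonsma et al. 2014). Our sampling estimate is Maurey's second-moment argument (Pisier 1981). Martingale analyses of sampling under adaptive decisions appear in Mathieu and Schudy (2008) and Ben-Eliezer and Yogev (2020). We derandomize with a pessimistic estimator (Raghavan 1988). Jiao et al. (2017) use dynamic programming for versions of chain editing with constant displacement; the displacements here are unbounded.

In §2, we state the model and the main theorem, and in §3, we apply it to capital budgeting. We develop the decomposition in §4 and the dynamic program in §5. In §6, we complete the proof and establish the hardness results. We conclude in §7.

## 2. Prioritization with Lipschitz Costs

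We use the following notation. Norms are Euclidean, and for any weights $w$ we write $w(S)=\sum_{i\in S}w_i$.

*Indices and sets:*

- $i\in I=\{1,\dots,n\}$: activities
- $\omega\in\Omega$: scenarios, listed explicitly

*Data:*

- $q_\omega$: positive rational weight of scenario $\omega$, such as its probability
- $u_i$: positive integer size of activity $i$, encoded in binary
- $\mathbf g_i^\omega$: rational attribute vector of activity $i$, whose dimension is part of the input
- $F_\omega$: rational-valued cost function, computable in polynomial time
- $W_\omega\subseteq I$: reference portfolio, typically a wait-and-see solution

For $\chi\in\mathbb Z^I$, let $r_\omega(\chi)=F_\omega(\sum_i\chi_i\mathbf g_i^\omega)$. We identify a set with its indicator vector, and we define the distance $d(S,S')=u(S\triangle S')$.

A *list* is a permutation of $I$. Permitting ties would not change the optimal value (Koç and Morton 2015, Corollary 1).

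*Formulation:*
$$
R^*=\min_{\text{lists }X}\ \Big[R(X)\equiv\sum_{\omega\in\Omega}q_\omega R_\omega(X)\Big],\qquad R_\omega(X)=\min_{\text{prefixes }S\text{ of }X}r_\omega(S). \tag{1}
$$
The empty prefix is allowed. A family $(S_\omega)$ is *nested* if its members are prefixes of one list.

**Assumption 1.** *For every scenario $\omega$:*

(i) *$\|\mathbf g_i^\omega\|\le u_i$ for all $i$;*

(ii) *$|F_\omega(\mathbf v)-F_\omega(\mathbf v')|\le\lceil\|\mathbf v-\mathbf v'\|\rceil$ for all rational $\mathbf v,\mathbf v'$;*

(iii) *$r_\omega(S)\ge0$ for all $S\subseteq I$.*

Every 1-Lipschitz function satisfies (ii), and the ceiling also admits the jumps that hard budgets create. Because the sizes are integers, (i) and (ii) imply
$$
|r_\omega(\chi)-r_\omega(\chi')|\le\sum_iu_i|\chi_i-\chi'_i|,\qquad \chi,\chi'\in\mathbb Z^I. \tag{2}
$$
Condition (iii) holds when $r_\omega$ measures regret against the wait-and-see value. In that case $R^*$ is the cost of prioritization.

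**Theorem 1.** *Fix $\varepsilon\in(0,1]$. Under Assumption 1, a deterministic polynomial-time algorithm finds a list $X$ such that, for every nested family $(S_\omega)$,*
$$
R(X)\le\sum_\omega q_\omega\big[(1+\varepsilon)\,r_\omega(S_\omega)+\varepsilon\,d(S_\omega,W_\omega)\big]. \tag{3}
$$
*If $r_\omega(W_\omega)=0$ for all $\omega$, the factor $1+\varepsilon$ can be replaced by $1$.*

We prove (3) in §§4–6. The last assertion follows by using $\varepsilon/2$, since (2) then gives $r_\omega(S)\le d(S,W_\omega)$. Using $\varepsilon\gamma/2$ in (3) gives the next result.

**Corollary 1.** *Fix $\gamma\in(0,1]$. Model (1) has a PTAS on instances that satisfy Assumption 1 and $r_\omega(S)\ge\gamma\,d(S,W_\omega)$ for all $\omega$ and $S$.*

## 3. An Application: Capital Budgeting

We first consider model (14) of Koç and Morton (2015). In scenario $\omega$, activity $i$ earns $a_i^\omega$, of either sign, and consumes $c_{ik}^\omega$ units of resource $k=1,\dots,m$. The budgets are $b_k^\omega\ge0$.

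*Formulation:*
$$
P^*=\max\Big\{\sum_\omega q_\omega a^\omega(S_\omega):\ (S_\omega)\text{ nested},\ \ c_k^\omega(S_\omega)\le b_k^\omega\ \text{ for all }k,\omega\Big\}. \tag{4}
$$
Let $P(X)$ be the expected profit when each scenario funds its best feasible prefix of $X$. Let $W_\omega$ be an optimal portfolio for scenario $\omega$ alone. Put $P^{\rm WS}=\sum_\omega q_\omega a^\omega(W_\omega)$ and $\bar a_\omega=\max_i|a_i^\omega|$.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and positive integers $m$ and $\Lambda$. Suppose that $0<c_{ik}^\omega\le\Lambda c_{i'k}^\omega$ for all $i,i',k,\omega$, and that the portfolios $W_\omega$ are given. A deterministic polynomial-time algorithm finds a list $X$ such that, for every optimal solution $(S^*_\omega)$ of (4),*
$$
P(X)\ge P^*-\varepsilon\sum_\omega q_\omega\bar a_\omega|S^*_\omega\triangle W_\omega|. \tag{5}
$$

**Proof.** Discard scenarios with $\bar a_\omega=0$. Fix a scenario and suppress its index. Let $\underline c_k$ and $\bar c_k$ be the smallest and largest coefficients of resource $k$, and define
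$$
o(S)=\max\Big\{0,\ \max_k\big\lceil (c_k(S)-b_k)/\underline c_k\big\rceil\Big\}.
$$
Deleting any $\min\{o(S),|S|\}$ activities makes $S$ feasible and reduces its profit by at most $\bar a\,o(S)$. Hence the penalized regret
$$
a(W)-a(S)+\bar a\,o(S)
$$
is nonnegative. Because we may delete the last activities of a prefix, the least penalized regret over all prefixes of a list equals the least regret over its feasible prefixes.

Set $u_i=1$, $C=(m+1)(\Lambda+1)$, and
$$
\mathbf g_i=\frac1{m+1}\Big(\frac{a_i}{\bar a},\frac{c_{i1}}{\bar c_1},\dots,\frac{c_{im}}{\bar c_m}\Big).
$$
For $\mathbf v=(v_0,\dots,v_m)$, let
$$
F(\mathbf v)=\frac1C\Big[\frac{a(W)}{\bar a}-(m+1)v_0+\max\Big\{0,\max_k\Big\lceil\frac{(m+1)\bar c_kv_k-b_k}{\underline c_k}\Big\rceil\Big\}\Big].
$$
If $\mathbf v$ moves a distance $\rho$, the bracket changes by at most $(m+1)\rho+\lceil(m+1)\Lambda\rho\rceil\le C\lceil\rho\rceil$. Moreover, $C\bar a\,r(S)$ is the penalized regret. Thus Assumption 1 holds and $r(W)=0$. With scenario weights $Cq_\omega\bar a_\omega$, we have $R(X)=P^{\rm WS}-P(X)$. The last assertion of Theorem 1, with $\varepsilon/C$, gives (5). □

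Access to the portfolios $W_\omega$ is a natural requirement, since with one scenario (5) demands an exact solution of a knapsack problem. Applying Theorem 2 with $\varepsilon\gamma$ yields a multiplicative statement.

**Corollary 2.** *Under the hypotheses of Theorem 2, fix $\gamma\in(0,1]$ and suppose that $a^\omega(W_\omega)-a^\omega(S)\ge\gamma\bar a_\omega|S\triangle W_\omega|$ whenever $S$ is feasible in scenario $\omega$. Then we can find in polynomial time a list with*
$$
P^{\rm WS}-P(X)\le(1+\varepsilon)(P^{\rm WS}-P^*).
$$

The added hypothesis holds, for example, if $W_\omega$ solves the scenario's linear programming relaxation and, at optimal resource prices, every reduced profit has magnitude at least $\gamma\bar a_\omega$. By complementary slackness, the regret of a feasible $S$ is then at least the sum of these magnitudes over $S\triangle W_\omega$.

When budgets may be exceeded at a price, we need no bound on $\Lambda$. We can also include dependence among returns. Let the payoff in scenario $\omega$ be
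$$
a^\omega(S)-\Big\lceil\Big\|\sum_{i\in S}\mathbf s_i^\omega\Big\|\Big\rceil-\Big\lceil\Big\|\Big(\sum_{i\in S}\mathbf c_i^\omega-\mathbf b^\omega\Big)^+\Big\|\Big\rceil. \tag{6}
$$
The second term charges for the standard deviation of a portfolio with factor loadings $\mathbf s_i^\omega$. The third charges for overruns. Both are rounded up to whole monetary units, and the numbers of factors and resources are arbitrary.

**Corollary 3.** *Fix $\varepsilon>0$, and take integers $u_i\ge\max\{1,\max_\omega\|(a_i^\omega,\mathbf s_i^\omega,\mathbf c_i^\omega)\|\}$. Given wait-and-see portfolios for (6), we can find in polynomial time a list whose expected payoff is within $\varepsilon\sum_\omega q_\omega u(S^*_\omega\triangle W_\omega)$ of that of any optimal nested family $(S^*_\omega)$.*

**Proof.** One third of the regret satisfies Assumption 1 with $\mathbf g_i^\omega=(a_i^\omega,\mathbf s_i^\omega,\mathbf c_i^\omega)$. Apply Theorem 1. □

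## 4. Decomposing a Change of Priorities

We compare lists by laying their activities on the real line. A *placement* is a vector $y\in\mathbb R^I$, and we write $Y(p)=\{i:y_i\le p\}$. Sorting the activities by $y$ gives a list in which every $Y(p)$ is a prefix.

Conversely, given a list $X$, lay intervals of lengths $u_i$ end to end from zero in the order of $X$. Let $x_i$ be the midpoint of the interval of activity $i$, and write $X(p)=\{i:x_i\le p\}$. If $S$ is a prefix of $X$ and $t=u(S)$, then
$$
X(t)=S\qquad\text{and}\qquad d(X(p),S)\le2|p-t|\quad\text{for all }p, \tag{7}
$$
because each activity of $X(p)\triangle S$ has at least half of its interval between $t$ and $p$.

Throughout this section and the next, we fix a current list $X$ and a constant integer $T\ge3$, and we put $K=2^T$. For each scenario, let $e_\omega=R_\omega(X)$. Its *home* $t_\omega$ is the size of a chosen prefix attaining this cost. We sort the scenarios by home and call a set of consecutive scenarios a *run*.

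Given a step $\theta>0$, the *range* of $\omega$ is $[t_\omega-K\theta,\,t_\omega+K\theta]$, and its *gates* are
$$
B_\omega=\{t_\omega+k\theta:\ k=-K,\dots,K\}.
$$
When activity $i$ moves from $x_i$ to $y_i\ne x_i$, its *segment* is the closed interval between these points. It *crosses* $p$ if $\min(x_i,y_i)\le p<\max(x_i,y_i)$. Thus $X(p)\triangle Y(p)$ consists of the activities that cross $p$.

For $A\subseteq\Omega$, a placement $y$ is *$(\theta,A)$-admissible* if:

(A1) no activity crosses the home of a scenario outside $A$; and

(A2) for each $\omega\in A$, the moved activities whose segments meet the range of $\omega$ have total size at most $7K\theta$.

We measure the effect of such a placement by
$$
\operatorname{val}(\theta,A,y)=\sum_{\omega\in A}q_\omega\Big[\min_{p\in B_\omega}r_\omega(Y(p))-e_\omega\Big].
$$

Put $M=10KT$. Let $\mathcal F$ consist of the pairs $(\theta,A)$ in which $\theta$ is a power of two in $[2^{-T},u(I)]$ and
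$$
A=A'\cup\{\omega\in A'':e_\omega\ge\theta\},
$$
where $A'$ and $A''$ are each a union of at most $M$ runs. For fixed $T$, we can enumerate $\mathcal F$ in polynomial time.

Now let $Z$ be any other list, with midpoints $z_i$. Consider moving every activity from $x_i$ to $z_i$, and define the *traffic*
$$
f(p)=d(X(p),Z(p)).
$$
This is a right-continuous step function with bounded support. The *bottleneck* $\beta_i$ of a moved activity is the least traffic at a point that it crosses, so $\beta_i\ge u_i\ge1$. A *$\theta$-window* is a connected component of $\{p:f(p)\ge\theta\}$. It is *tall* if $f\ge2\theta$ somewhere in it. We record two lemmas before stating the decomposition.

**Lemma 1.** *For any $p$ and $\theta>0$, the activities that cross $p$ and have bottleneck below $\theta$ have total size below $2\theta$.*

**Proof.** For each such activity, choose a point that it crosses and that has traffic below $\theta$. Among the chosen points, take the largest that is at most $p$ and the smallest that exceeds $p$, where they exist. Every activity in question crosses one of these two points. □

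**Lemma 2.** *An interval $J$ of length $2K\theta$ meets at most $10K$ tall $\theta$-windows.*

**Proof.** Set aside the first and last such windows. For each remaining window $[a,b)$, choose a point $p$ in it with $f(p)\ge2\theta$. Because $f(b)<\theta$, activities of total size greater than $\theta$ have $x_i$ or $z_i$ in $(p,b]$. These intervals $(p,b]$ are disjoint and lie in $J$.

Consider the midpoints $x_i$ in $J$. Except for the first and last, they belong to activities whose intervals lie in $J$, so the corresponding sizes total at most $2K\theta$. The same holds for the midpoints $z_i$. At most four intervals $(p,b]$ contain an exceptional midpoint, and there are at most $4K$ others. The total is at most $4K+6\le10K$. □

**Theorem 3.** *Let $(S_\omega)$ be prefixes of $Z$, and put $d_\omega=d(X(t_\omega),S_\omega)$ and $D=\sum_\omega q_\omega d_\omega$. There are at most $n$ triples $(\theta_G,A_G,y^G)$, with $(\theta_G,A_G)\in\mathcal F$ and $y^G$ admissible for that pair, such that*
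$$
\sum_G\operatorname{val}(\theta_G,A_G,y^G)\le\sum_\omega q_\omega r_\omega(S_\omega)-R(X)+\frac{24D}{T}, \tag{8}
$$
$$
\sum_G\theta_G\,q(A_G)\le6\,(D+R(X)). \tag{9}
$$

**Proof.** Let $t'_\omega=u(S_\omega)$, so that $|t'_\omega-t_\omega|\le d_\omega$. For $p$ between $t_\omega$ and $t'_\omega$, applying (7) to both lists gives
$$
f(p)\le2|p-t_\omega|+d_\omega+2|t'_\omega-p|\le3d_\omega. \tag{10}
$$

*Construction.* Draw $s\in\{0,\dots,T-1\}$ and $s'\in\{0,\dots,M-1\}$ uniformly and independently. Let $\theta_j=2^{jT-s}$ for $j\ge0$. Then $\theta_0\le1$ and $\theta_{j+1}=K\theta_j$. A moved activity is in *band* $j$ if $\theta_j\le\beta_i<\theta_{j+1}$. All the points that it crosses lie in one $\theta_j$-window.

For each $j$, number the tall $\theta_j$-windows from left to right, and put the $k$th window in group $\lfloor(k+s')/M\rfloor$ of band $j$. For a group $G$ of band $j$, define:

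- $\theta_G=\theta_j$;
- $U_G$, the union of its windows;
- $I_G$, the band-$j$ activities whose crossed points lie in $U_G$;
- $y_i^G=z_i$ for $i\in I_G$, and $y_i^G=x_i$ otherwise;
- $A_G$, the scenarios with $t_\omega\in U_G$, together with those that have $e_\omega\ge\theta_j$ and whose range for step $\theta_j$ meets $U_G$.

The sets $I_G$ are disjoint. Since a group has at most $M$ windows, $(\theta_G,A_G)\in\mathcal F$.

*Admissibility.* Activities in $I_G$ cross only points of $U_G$, which gives (A1). For (A2), consider a range $[a,b]$, of length $2\theta_{j+1}$. Each activity in $I_G$ has size below $\theta_{j+1}$, so those with $x_i\in[a,b]$ have total size at most $3\theta_{j+1}$. The others whose segments meet the range cross either $b$ or a common point just to the left of $a$. By Lemma 1, their total size is at most $4\theta_{j+1}$.

*Proof of (9).* In each band, at most one set $U_G$ contains $t_\omega$, and this requires $\theta_j\le f(t_\omega)\le3d_\omega$. By Lemma 2, the range of $\omega$ meets at most two groups of each band. Summing geometric series gives
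$$
\sum_{G:\,\omega\in A_G}\theta_G\le6d_\omega+4e_\omega,
$$
and (9) follows for every $s$ and $s'$.

*Proof of (8).* Fix $\omega$ and suppress its index. Let $\varphi_G$ be its bracketed term in $\operatorname{val}(\theta_G,A_G,y^G)$, with $\varphi_G=0$ if $\omega\notin A_G$. Using the gate $t$ and inequality (2), we have
$$
\varphi_G\le u(\{i\in I_G:i\text{ crosses }t\}). \tag{11}
$$
Define the error $E=\sum_G\varphi_G-(r(S)-e)$. By (2), (10), and (11), we always have $E\le f(t)+d\le4d$. We claim that $\mathbb E[E]\le24d/T$, and we may assume $d\ge1$.

Choose $j$ with $\theta_j\le d<\theta_{j+1}$. Let $p$ be a gate for step $\theta_j$ that lies between $t$ and $t'$ and within $\theta_j$ of $t'$. By (2) and (7),
$$
r(Z(p))\le r(S)+2\theta_j. \tag{12}
$$
Call the scenario *bad* if $3d\ge\theta_{j+1}$, or if $t$ and $p$ lie in tall $\theta_j$-windows of different groups.

We have $\theta_j=2^{\lfloor\log_2d\rfloor-k}$, where $k$ is uniform on $\{0,\dots,T-1\}$. Hence $\mathbb E[\theta_j]\le2d/T$. The first bad event requires $k\ge T-2$, so its probability is at most $2/T$. Given $s$, the second has probability at most $10K/M=1/T$, by Lemma 2.

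Suppose that the scenario is not bad. By (10), both $f(t)$ and $f(p)$ are below $\theta_{j+1}$. By (11), bands above $j$ contribute at most zero to $\sum_G\varphi_G$. By (11) and Lemma 1, bands below $j$ contribute at most $2\theta_j$ in total. We show that band $j$ contributes at most $r(S)-e+4\theta_j$.

*Case I.* Some group $G$ of band $j$ has $\omega\in A_G$, and $U_G$ contains $t$ or $p$. No other group of this band contains $t$, so the others contribute at most zero. The set $Y^G(p)\triangle Z(p)$ consists of the activities outside $I_G$ that cross $p$. If $p\in U_G$, their bottlenecks are below $\theta_j$, and Lemma 1 bounds their size by $2\theta_j$. If $p\notin U_G$, then $t\in U_G$ and $p$ lies in no tall $\theta_j$-window, so $f(p)<2\theta_j$. In both situations, (2) and (12) give $\varphi_G\le r(S)-e+4\theta_j$.

*Case II.* There is no such group. Then no group of band $j$ contains $t$, so the band contributes at most zero. It suffices to show $e\le r(S)+4\theta_j$. If $p\in U_G$ for a group of band $j$, then $\omega\notin A_G$ forces $e<\theta_j$, while $r(S)\ge0$. Otherwise $f(p)<2\theta_j$, and (12) gives
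$$
e\le r(X(p))\le r(Z(p))+2\theta_j\le r(S)+4\theta_j.
$$

Thus $E\le6\theta_j$ unless the scenario is bad, and
$$
\mathbb E[E]\le6\cdot\frac{2d}T+\frac3T\cdot4d=\frac{24d}T.
$$
Summing over scenarios shows that (8) holds for some $s$ and $s'$.

Finally, a group with $I_G=\varnothing$ has $y^G=x$ and hence nonnegative value. Discarding these groups preserves (8) and (9) and leaves at most $n$ groups. □

## 5. Dynamic Programming with Sampled Memory

We now fix $(\theta,A)\in\mathcal F$ and seek a list nearly as good as the best admissible placement. We assume $A\ne\varnothing$ and scale the weights so that $q(A)=1$. In this section, runs refer to the sorted order of $A$. Set
$$
L=7K\theta,\qquad \tau=161KT,\qquad\delta=1/\tau,\qquad\Gamma=2^\tau,\qquad\kappa=3K(\Gamma+2)\tau^3.
$$
All these parameters except $L$ depend only on $T$.

A *move* $\mu=(i,y)$ sends activity $i$ to a point $y\neq x_i$ without crossing the home of a scenario outside $A$. Its size is $u_\mu=u_i$. Its *span* $\sigma_\mu$ is the run of scenarios in $A$ whose ranges meet its segment. We ignore moves with empty span. Only the comparisons of $y$ with $x_i$, the homes, and the gates matter, so we restrict destinations to polynomially many representatives.

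For a set $\mathcal M$ of moves, define
$$
\chi_{\mathcal M}(p)=\mathbf 1_{X(p)}+\sum_{\mu\in\mathcal M}\Delta_\mu(p),\qquad \Delta_{(i,y)}(p)=\big(\mathbf 1[y\le p]-\mathbf 1[x_i\le p]\big)\mathbf 1_{\{i\}}.
$$
A move affects the gates of $\omega$ only if $\omega\in\sigma_\mu$. We temporarily allow several moves of one activity, so $\chi_{\mathcal M}(p)$ is an integer vector that need not be binary.

For the analysis, fix an admissible placement $y$ and let $\mathcal B$ be its set of moves. Put $V_y=\sum_{\omega\in A}q_\omega\min_{p\in B_\omega}r_\omega(Y(p))$. By (A2),
$$
\sum_{\mu\in\mathcal B:\ \omega\in\sigma_\mu}u_\mu\le L,\qquad\omega\in A. \tag{13}
$$

We first organize the scenarios in a tree. Let $w_\omega=\lceil|A|q_\omega\rceil$ and $\bar q_\omega=w_\omega/|A|$. Then $\bar q_\omega\ge q_\omega$ and $\bar q(A)\le2$. Assign to the scenarios, in sorted order, adjacent blocks of $w_\omega$ consecutive integers.

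Given $s\in\{0,\dots,\tau-1\}$, put $H_0=1$ and $H_j=2^{j\tau-s}$ for $j\ge1$. Let $J$ be the least index with $H_J\ge2|A|$, and choose $\alpha\in\{0,\dots,H_J-1\}$. There are polynomially many pairs $(s,\alpha)$. For each pair we make the following definitions.

- The *level* of a scenario is the largest $j\in\{1,\dots,J\}$ such that its block contains an integer congruent to $\alpha$ modulo $H_{j-1}$.
- A *node of level $j$* is a maximal nonempty run of scenarios of level at most $j$. It *owns* its scenarios of level exactly $j$. Its children are the nodes of level $j-1$ inside it. The root is $A$, at level $J$.
- The level of a move is the largest level in its span. The move *belongs* to the unique node of that level that contains its span.

A node of level $j$ covers at most $H_j$ integers. For $j<J$, this holds because it contains no integer congruent to $\alpha$ modulo $H_j$; for the root, it holds by the choice of $J$. The node therefore has $\bar q$-weight at most $H_j/|A|$ and owns at most $H_j/H_{j-1}\le\Gamma$ scenarios.

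To a move of level $j\ge2$ we attach the *repair charge* $h_\mu=2u_\mu H_{j-1}/|A|$. At level 1, we set $h_\mu=0$. The next two lemmas show that these charges pay for repeated moves and are cheap on average.

**Lemma 3.** *Suppose that $\mathcal M$ contains at most one move per activity per node. Keep only the highest-level move of each activity, and let $y'$ be the resulting placement. For any gates $p_\omega\in B_\omega$,*
$$
\sum_{\omega\in A}q_\omega r_\omega(Y'(p_\omega))\le\sum_{\omega\in A}q_\omega r_\omega(\chi_{\mathcal M}(p_\omega))+\sum_{\mu\in\mathcal M}h_\mu.
$$

**Proof.** Two segments of activity $i$ share the point $x_i$, so the union of their spans is a run. Two moves of $i$ with the same level would therefore belong to the same node. Hence the moves of $i$ in $\mathcal M$ have distinct levels.

By (2), deleting a move $\mu'$ increases the weighted cost by at most $u_{\mu'}q(\sigma_{\mu'})$. If the retained move $\mu$ of activity $i$ has level $j$, its deleted moves cost at most $u_i\sum_{j'=1}^{j-1}H_{j'}/|A|\le h_\mu$. □

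**Lemma 4.** *For some $(s,\alpha)$, we have $\sum_{\mu\in\mathcal B}\min\{h_\mu,\ u_\mu\bar q(\sigma_\mu)\}\le16\delta L$.*

**Proof.** Choose $s$ and then $\alpha$ uniformly. Suppose that a span covers $\ell$ integers. Given $s$, the move has level $j\ge2$ with probability at most $\min\{1,\ell/H_{j-1}\}$. As $s$ and $j$ vary, the numbers $H_{j-1}$ are distinct powers of two. The expected contribution of the move is thus at most
$$
\frac{2u_\mu}{\tau|A|}\sum_{H\in\{1,2,4,\dots\}}\min\{H,\ell\}\min\{1,\ell/H\}\le\frac{8u_\mu\ell}{\tau|A|}=8\delta u_\mu\bar q(\sigma_\mu).
$$
Here the terms with $H\le\ell$ and those with $H>\ell$ each sum to at most $2\ell$. By (13), $\sum_{\mu\in\mathcal B}u_\mu\bar q(\sigma_\mu)\le2L$. □

We cannot store all moves in the state of a dynamic program, so we sample them. Let
$$
\lambda=\frac{\delta^2L}{3K},\qquad\lambda_\mu=\Big\lceil\frac{\lambda}{u_\mu}\Big\rceil.
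$$
After a move $\mu$ is made, a fresh coin *records* it with probability $1/\lambda_\mu$. If $\mathcal M$ is the set of moves made and $\mathcal R\subseteq\mathcal M$ is the set recorded, we estimate $\chi_{\mathcal M}$ by
$$
\tilde\chi_{\mathcal R}(p)=\mathbf 1_{X(p)}+\sum_{\mu\in\mathcal R}\lambda_\mu\Delta_\mu(p).
$$
We measure the estimation error in scenario $\omega$ by
$$
\Phi_\omega=\frac1{\delta L}\sum_{p\in B_\omega}\Big\|\sum_i\big(\tilde\chi_{\mathcal R}(p)-\chi_{\mathcal M}(p)\big)_i\,\mathbf g_i^\omega\Big\|^2.
$$

**Lemma 5.** *Conditional on the past, making a move $\mu$ increases $\sum_{\omega\in A} q_\omega\Phi_\omega$ in expectation by at most $\delta u_\mu q(\sigma_\mu)$. Furthermore, at every gate $p\in B_\omega$,*
$$
|r_\omega(\tilde\chi_{\mathcal R}(p))-r_\omega(\chi_{\mathcal M}(p))|\le\Phi_\omega+2\delta L. \tag{14}
$$

**Proof.** Only scenarios in $\sigma_\mu$ are affected. At each of their at most $3K$ gates, the vector inside the norm receives an increment with conditional mean zero and expected squared norm at most $(\lambda_\mu-1)u_\mu^2\le\lambda u_\mu$. Thus $\Phi_\omega$ increases in expectation by at most $3K\lambda u_\mu/(\delta L)=\delta u_\mu$.

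If $\lambda\le1$, every move is recorded with multiplier one, and the left side of (14) is zero. Otherwise $\delta L>1$. Writing $\rho$ for the norm at gate $p$, we then have $\lceil\rho\rceil\le\rho+\delta L\le\rho^2/(\delta L)+2\delta L$. Assumption 1(ii) gives (14). □

The dynamic program visits the tree from the root downward. At node $v$, it considers activities $1,\dots,n$ in turn, and each may make one move belonging to $v$. A state $(v,i,\mathcal R)$ holds the recorded moves whose spans meet $v$. Making a move costs $c_\mu=h_\mu+\delta u_\mu q(\sigma_\mu)$. For $i\le n$, let $V(v,i,\mathcal R)$ be the minimum of $V(v,i+1,\mathcal R)$ and the quantities
$$
c_\mu+\frac1{\lambda_\mu}V(v,i+1,\mathcal R\cup\{\mu\})+\Big(1-\frac1{\lambda_\mu}\Big)V(v,i+1,\mathcal R). \tag{15}
$$
Here $\mu$ ranges over the moves of $i$ that belong to $v$, and these moves are available only if $|\mathcal R|<\kappa$. After the last activity,
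$$
V(v,n+1,\mathcal R)=\sum_{\omega\text{ owned by }v}q_\omega\min_{p\in B_\omega}r_\omega(\tilde\chi_{\mathcal R}(p))+\sum_{v'\text{ child of }v}V(v',1,\mathcal R|_{v'}), \tag{16}
$$
where $\mathcal R|_{v'}$ retains the moves whose spans meet $v'$. Let $V^*=V(\text{root},1,\varnothing)$.

Every move whose span contains $\omega$ belongs to the owner of $\omega$ or to one of its ancestors. The charge for $\omega$ in (16) therefore uses the final estimate at its gates. Since a state holds at most $\kappa$ moves, there are polynomially many states. The recursion has polynomial depth and can be evaluated exactly in polynomial time.

**Lemma 6.** *For the pair $(s,\alpha)$ in Lemma 4, $V^*\le V_y+21\delta L$.*

**Proof.** We bound the expected cost of one policy. It makes each $\mu\in\mathcal B$ at its node, unless $h_\mu>u_\mu\bar q(\sigma_\mu)$ or the state already holds $\kappa$ moves. It makes no other moves.

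Consider a move that can appear in a state at node $v$. If it belongs to $v$, its span contains a scenario owned by $v$. If it has higher level, its span extends outside $v$ and contains one of the at most two scenarios adjacent to $v$. By (13), all such moves of $\mathcal B$ have total size at most $(\Gamma+2)L$. Toss their coins in advance. The expected number of successes is at most $(\Gamma+2)L/\lambda=\delta\kappa$. By Markov's inequality, any given move finds the state full with probability at most $\delta$.

Evaluate each scenario at its best gate for $y$. By (2), omitting $\mu$ costs at most $u_\mu q(\sigma_\mu)$, and these amounts sum over $\mathcal B$ to at most $L$. The expected excess over $V_y$ has four parts:

- Repair charges and deliberate omissions cost at most $16\delta L$, by Lemma 4.
- Omissions caused by a full state cost at most $\delta L$.
- The charges $\delta u_\mu q(\sigma_\mu)$ total at most $\delta L$.
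- Replacing $\chi_{\mathcal M}$ by $\tilde\chi_{\mathcal R}$ costs at most $\delta L+2\delta L$, by Lemma 5.

Their sum is $21\delta L$. □

**Theorem 4.** *For fixed $T$, given $X$ and $(\theta,A)\in\mathcal F$, a deterministic polynomial-time algorithm finds a list $X'$ such that, for every $(\theta,A)$-admissible $y$,*
$$
R(X')-R(X)\le\operatorname{val}(\theta,A,y)+\theta\,q(A)/T.
$$

**Proof.** If $A$ is empty, return $X$. Otherwise normalize $q(A)=1$. For each $(s,\alpha)$, evaluate (15)–(16) and follow the optimal decisions through the tree. During this execution, store all moves made and all moves recorded, and track
$$
\Psi=(\text{costs paid})+(\text{sum of }V\text{ over pending states})+\sum_{\omega\in A}q_\omega\Phi_\omega-\delta\sum_{\mu\in\mathcal M}u_\mu q(\sigma_\mu).
$$
Initially $\Psi=V^*$. A step without a move leaves $\Psi$ unchanged. When a move is made, (15) preserves the expected sum of the first two terms, and Lemma 5 shows that the last two together do not increase in expectation. We can therefore select a coin outcome of positive probability that does not increase $\Psi$. This makes the execution deterministic.

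At termination, let $p_\omega$ be the gate chosen in (16). We have
$$
\sum_{\mu\in\mathcal M}h_\mu+\sum_{\omega\in A}q_\omega\big[r_\omega(\tilde\chi_{\mathcal R}(p_\omega))+\Phi_\omega\big]\le V^*.
$$
Form $y'$ as in Lemma 3, and sort it to obtain $X'$. That lemma and (14) give
$$
\sum_{\omega\in A}q_\omega R_\omega(X')\le V^*+2\delta L.
$$
For $\omega\notin A$, no move crosses $t_\omega$, so $X(t_\omega)$ is a prefix of $X'$ and $R_\omega(X')\le e_\omega$. Return the best list over all $(s,\alpha)$. By Lemma 6, its error is at most $23\delta L=\theta/T$. □

## 6. The Approximation Scheme and Its Limits

Theorem 3 shows that a list far from optimal has an improving admissible placement, and Theorem 4 recovers almost all of that improvement. We combine them in a local search.

**Algorithm 1** (Improve a priority list)

*Input:* an instance of (1) and $\gamma\in(0,1]$.

1. Set $T=\lceil360/\gamma^2\rceil$, and let $X$ be any list.
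2. If $R(X)=0$, return $X$.
3. Apply Theorem 4 to every pair in the family $\mathcal F$ for $X$, and let $X'$ be the best list obtained.
4. If $R(X')\le(1-\gamma/(4n))R(X)$, replace $X$ by $X'$ and go to step 2. Otherwise return $X$.

**Lemma 7.** *Fix $\gamma\in(0,1]$. Suppose that Assumption 1 holds and that $r_\omega(S)\ge\gamma\,d(S,W_\omega)$ for all $\omega$ and $S$. Then Algorithm 1 runs in polynomial time and returns a list with $R(X)\le(1+\gamma)R^*$.*

**Proof.** Every value $R(X)$ is a nonnegative rational of polynomial encoding length. Step 4 can therefore succeed only polynomially many times.

Suppose that $R(X)>(1+\gamma)R^*$, so that $R(X)-R^*\ge\gamma R(X)/2$. Apply Theorem 3 to an optimal nested family. The triangle inequality through the sets $W_\omega$ gives $D\le(R(X)+R^*)/\gamma$, and hence $D+R(X)\le3R(X)/\gamma$. Let $X_G$ be the list that Theorem 4 returns for $(\theta_G,A_G)$. By (8) and (9),
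$$
\sum_G\big(R(X_G)-R(X)\big)\le R^*-R(X)+\frac{30}T\big(D+R(X)\big)\le-\frac\gamma4R(X).
$$
The sum has at most $n$ terms, so step 4 succeeds. The algorithm cannot stop at such a list. □

**Proof of Theorem 1.** Define regularized costs
$$
r'_\omega(S)=\tfrac14\big[r_\omega(S)+\tfrac\varepsilon2\,d(S,W_\omega)\big].
$$
These arise from the vectors $\frac12(\mathbf g_i^\omega,\pm u_i)$, with the minus sign for $i\in W_\omega$, and the functions
$$
F'_\omega(\mathbf v,w)=\tfrac14\big[F_\omega(2\mathbf v)+\tfrac\varepsilon2\big(2w+u(W_\omega)\big)\big].
$$
The new vectors have norms at most $u_i$. Moving the argument a distance $\rho$ changes $F'_\omega$ by at most $(\lceil2\rho\rceil+\rho)/4\le\lceil\rho\rceil$. Thus Assumption 1 holds, and Lemma 7 applies with $\gamma=\varepsilon/8$. Writing $R'$ for the regularized objective, we obtain, for every nested family,
$$
R(X)\le4R'(X)\le\Big(1+\frac\varepsilon8\Big)\sum_\omega q_\omega\Big[r_\omega(S_\omega)+\frac\varepsilon2\,d(S_\omega,W_\omega)\Big].
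$$
This implies (3). □

The exponent of the running time is $O(\kappa)$, which is doubly exponential in $O(1/\varepsilon^2)$. We do not claim that this dependence is necessary. Four other features of our results are needed.

**Proposition 1.** *Unless P = NP:*

(a) *the running time in Theorem 2 cannot be polynomial in both the input size and $1/\varepsilon$;*

(b) *Corollary 2 fails without its growth hypothesis, even with no binding budgets;*

(c) *Theorem 2 fails if zero consumption is allowed, even with one resource, coefficients in $\{0,1\}$, and unit profits;*

(d) *Theorem 1 fails if the $\ell_1$ norm replaces the Euclidean norm in Assumption 1, even with two scenarios.*

**Proof.** All scenarios below have equal weight.

(a) Let the profit be $1$ on $W_\omega$ and $-1$ elsewhere, with ample budgets. The regret of $S$ is $|S\triangle W_\omega|$. Minimizing total regret is bipartite chain editing, which is NP-hard (Drange et al. 2015). For $\varepsilon<1/(n|\Omega|)$, inequality (5) forces an optimal list.

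(b) Given a digraph, take its vertices as activities. For each arc $(i,i')$, create a scenario with profit $1$ for $i$, profit $-1$ for $i'$, zero profit elsewhere, and ample budgets. The regret is zero if $i$ precedes $i'$ and one otherwise. Minimizing total regret is the minimum feedback arc set problem, which is APX-hard (Kann 1992).

(c) In min-sum set cover, we order a collection of sets to minimize $\sum_\omega k_\omega$, where $k_\omega$ is the position of the first set containing element $\omega$. Approximation within any constant below 4 is NP-hard (Feige et al. 2004). Take the sets as activities of unit profit and the elements as scenarios. In scenario $\omega$, each set containing $\omega$ consumes one unit, the other sets consume nothing, and the budget is one less than total consumption. A wait-and-see portfolio omits one activity. If $k_\omega$ is measured in the reversed list, the best feasible prefix omits $k_\omega$ activities. Its regret is $k_\omega-1$, and its distance from $W_\omega$ is at most $2k_\omega$. Thus (5) would give a $(1+2\varepsilon)$-approximation.

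(d) Take a cubic graph with vertex set $N$, where $|N|=\nu$. Use the vertices as activities of size one, and add an activity $0$ of size $3\nu$. Define
$$
4r_1(S)=2|N\setminus S|+3\nu\,\mathbf 1[0\in S],
$$
$$
4r_2(S)=|N\cap S|+\operatorname{edges}(N\cap S)+3\nu\,\mathbf 1[0\notin S].
$$
Let $\mathbf g_i^\omega=u_i\mathbf 1_{\{i\}}$, and write the term for edge $\{i,i'\}$ as $(v_i+v_{i'}-1)^+$. These costs satisfy the $\ell_1$ version of Assumption 1. They also satisfy the hypothesis of Corollary 1, with $W_1=N$, $W_2=\{0\}$, and $\gamma=1/4$.

A nested pair with $4(r_1+r_2)<3\nu$ has $0\in S_2\setminus S_1$, so $S_1\subset S_2$. Its scaled cost is at least $2\nu-|S_1|+\operatorname{edges}(S_1)$, with equality when $S_2=S_1\cup\{0\}$. Deleting one endpoint of each edge in $S_1$ leaves an independent set of size at least $|S_1|-\operatorname{edges}(S_1)$. The least scaled cost is therefore $2\nu$ minus the independence number, and that number is at least $\nu/4$. A PTAS would yield one for maximum independent set in cubic graphs, which is APX-hard (Alimonti and Kann 2000). □

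## 7. Conclusions

For scenario costs that are Lipschitz functions of summed attributes, we have shown that a priority list can be optimized in polynomial time up to any fixed fraction of the disagreement between an optimal list and the given wait-and-see portfolios. Activities on which these agree contribute nothing to the error, however numerous or valuable they are. With a bounded number of resources and comparable consumption coefficients, the guarantee holds under hard random budgets. Under a linear growth condition, it becomes a PTAS for the cost of prioritization.

The algorithm establishes tractability in principle and does not compete with integer programming on practical instances. It remains open whether the exponent can be made independent of $\varepsilon$. We have also not obtained a comparable guarantee for site prioritization with the $k$-median objective. The proof of Theorem 3 uses only nonnegativity and inequality (2), so the scheme extends to other costs with these properties whenever the single-scale problem of §5 can be solved for their regularized versions.
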